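# The Critical Obstacle Gap for Nonhybrid Control Barrier Functions in Nonholonomic Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid control barrier functions (CBFs) have been proposed for fleets of vehicles that cannot stop. This paper asks when the switching is necessary. We consider constant-speed unicycles with bounded heading rates among slower obstacles that stay a prescribed gap apart. A barrier must certify every state in which the agents are sufficiently far from each other and from the obstacles. With two or more obstacles and a gap below an explicit threshold, no continuously differentiable CBF exists and no continuous controller is safe, however slow the relative motion of the obstacles. For nearly static obstacles, the threshold is the width of all the fleet's turning circles placed side by side, plus the safety distances. The threshold is sharp: above it, we construct a smooth CBF, provided the obstacle velocities are close enough to a common drift. For every gap and any numbers of agents and slower obstacles, we also construct a synergistic CBF with two modes that respects the input bounds. Below the threshold, one switching bit for the whole fleet is therefore necessary and sufficient.

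## I. Introduction

A fixed-wing aircraft or a ship under way must avoid collisions by turning. This complicates the use of control barrier functions (CBFs) [2], because the heading rate has no influence on the usual barriers in a head-on encounter. There are two established remedies. The first commits each vehicle to a turning direction and protects the resulting circle [4]–[6]. The second uses a synergistic CBF (SCBF), which switches between barriers with hysteresis [3]. Haraldsen, Matouš and Pettersen [1] extend SCBFs to fleets among moving obstacles, with a binary variable for each agent–agent and agent–obstacle pair. They analyze feasibility one pair at a time.

The motivation for switching in [1] is that particular nonhybrid barriers fail. We ask when *every* nonhybrid barrier fails, and how much switching is then needed.

For $n$ identical agents with turning radius $\rho$, agent–agent safety distance $d_a$ and agent–obstacle safety distance $d_o$, the answer for slow obstacles is governed by

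$$2d_o+(n-1)d_a+2n\rho .$$

If two obstacles can drift to within this distance, no CBF certifies all well-separated states. This is so even though a single agent could pass through a much smaller gap, and the whole plane is available for escape. If the obstacles keep a larger gap and are slow enough, a smooth CBF exists. We prove the corresponding statement for heterogeneous agents and for obstacles with any common drift slower than the agents. We also show that, against obstacles slower than every agent, a single obstacle never requires switching and two modes always suffice.

Known topological obstructions concern global stabilization [7], which motivates hybrid designs such as [8], motion planning between arbitrary configurations [9], and compact safe sets with nonzero Euler characteristic [10], [11]. Here there is no target, the safe set is noncompact and freely chosen, and the obstruction has an exact length scale. Continuous strategies are known to be too weak in some evasion games [12], and exact barriers are available for one vehicle and one moving half-plane [13]. We know of no earlier threshold for the existence of a CBF for a fleet.

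The lower bound adapts a degree argument that aligns hard disks in configuration spaces [14], [15]. The new step is to measure successive links of the chain at different times and to join them by chords of the agents' paths. This turns a heading-rate bound into a disk of exactly the right size. The two-mode construction draws on Chernous'ko's nested detours [16], extremal aiming [17], and the steering of many unicycles by one common input [18].

Sections II and III give the definitions and the problem. Section IV contains the results and proofs, Section V evaluates the threshold for the parameters of [1], and Section VI concludes.

## II. Preliminaries

### A. Notation

We write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $e(\psi)=[\cos\psi,\sin\psi]^\top$. The Euclidean norm is $\|\cdot\|$. For $\vartheta\in\mathbb T^n$, $|\vartheta|_\infty$ is the largest distance of a component from $0$. The only topological fact we need is that a continuous map $\mathbb T^N\to\mathbb T^N$ homotopic to the identity has degree one and is therefore onto.

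### B. Control Barrier Functions

Consider a system $\dot x=F(x,r,v)$ with input $r\in\mathscr R$ and disturbance $v\in\mathscr V$, where $F$ is smooth, bounded and affine in $(r,v)$. The state is known to remain in a set $\mathscr Y$. As in [1], nonpositive barrier values indicate safety.

**Definition 1 (CBF).** A $C^1$ function $h$ is a CBF if, at every $x\in\mathscr Y$ with $h(x)=0$, we have $\nabla h(x)\neq0$, and for each $v\in\mathscr V$ some $r\in\mathscr R$ gives $\dot h\le0$.

**Definition 2 (Strict SCBF).** Let $(h_q)$ be finitely many smooth functions with bounded gradients, indexed by modes $q$, and let $h_{\min}=\min_q h_q$. They form a strict SCBF if there are $\mu,c>0$ such that, whenever

$$x\in\mathscr Y,\qquad |h_q(x)|\le\mu,\qquad h_q(x)-h_{\min}(x)\le\mu,$$

a single $r\in\mathscr R$ gives $\dot h_q\le-c$ for all $v\in\mathscr V$. A strict SCBF with one mode is a *strict CBF*.

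A strict CBF is a CBF. Our negative result uses the weaker notion and our constructions satisfy the stronger one.

### C. Hybrid Safety Filter

A strict SCBF is used with the hysteresis logic of [1], [3]. The mode is held while $h_q-h_{\min}\le\mu$ and is reset to a minimizer when this difference reaches $\mu$. During flows, a nominal input $r^d$ is filtered by the quadratic program

$$\underset{r\in\mathscr R}{\arg\min}\ \tfrac12\|r-r^d\|^2\quad\text{subject to}\quad \max_{v\in\mathscr V}\dot h_q\le-\alpha h_q. \tag{1}$$

Take $\alpha>\sup|\dot h_q|/\mu$. The constraint is then inactive where $h_q\le-\mu$ and strictly feasible where $-\mu\le h_q\le0$. Flows preserve $h_q\le0$, and jumps decrease $h_q$. Since the rates $\dot h_q$ are bounded, consecutive jumps are separated by a uniform time.

## III. Problem Description

There are $n\ge1$ agents, indexed by $i$, with constant speeds $u_i>0$ and heading-rate bounds $\bar r_i>0$:

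$$\dot p_i=u_ie(\psi_i),\qquad \dot\psi_i=r_i,\qquad |r_i|\le\bar r_i. \tag{2}$$

This is the model of [1] with zero acceleration. There are $m\ge1$ obstacles, indexed by $j$, which follow Lipschitz paths satisfying

$$\|\dot p_j-w\|\le\sigma,\qquad \|p_j-p_{j'}\|\ge G\quad(j\ne j'). \tag{3}$$

Here $w$ is a common drift, $\sigma$ is the velocity spread, and $G\ge0$ is the gap. The case $w=0$ is a plain speed bound. We take $w$ along $e(0)$ and assume throughout that

$$\sigma>0,\qquad \bar\nu:=\|w\|+\sigma<u_{\min}:=\min_i u_i. \tag{4}$$

The state $x=(p,\psi)$ stacks all positions and headings. The disturbance $v$ stacks the obstacle velocities, and $\mathscr Y$ is the set of states that respect the gap.

Let $\mathscr P$ be the set of agent–agent and agent–obstacle pairs. Each pair $\{a,b\}\in\mathscr P$ has a safety distance $d_{ab}>0$. Define

$$\mathscr S_0=\{x:\|p_a-p_b\|\ge d_{ab}\text{ on }\mathscr P\},\qquad \mathscr W_L=\{x:\|p_a-p_b\|\ge L\text{ on }\mathscr P\}.$$

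We ask for safety only from well-separated states, and the designer may choose $L$ as large as desired.

- **Barriers.** A CBF or SCBF has *finite range* if, for some $L$ and every mode, $\mathscr W_L\subset\{h_q\le0\}\subset\mathscr S_0$ within $\mathscr Y$.
- **Controllers.** A controller is *safe* if, for some $L$ and every obstacle motion (3), all trajectories starting in $\mathscr W_L$ stay in $\mathscr S_0$ for all time. It is *continuous* if, for each obstacle motion, the trajectories depend continuously on time and the agents' initial state jointly.

Continuous controllers include locally Lipschitz feedback laws. They may also have memory and know the entire future motion of the obstacles.

## IV. Necessity and Sufficiency of Switching for Nonholonomic Agents

For $0\le\nu<u_{\min}$, define the *holding radius* of agent $i$ by

$$\rho_i(\nu)=\frac1{\bar r_i}\left(\sqrt{u_i^2-\nu^2}+\nu\arccos\Big(-\frac{\nu}{u_i}\Big)\right). \tag{5}$$

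At $\nu=0$ this is the turning radius. It is strictly increasing, with derivative $\arccos(-\nu/u_i)/\bar r_i$.

A *chain* is a sequence $(a_0,\dots,a_{k+1})$ of distinct indices, with $k\ge1$, whose ends are obstacles and whose other entries are agents. For $m\ge2$, the *critical gap* is

$$G^*(\nu)=\max_{\text{chains}}\left[\sum_{l=0}^{k}d_{a_la_{l+1}}+2\sum_{l=1}^k\rho_{a_l}(\nu)\right]. \tag{6}$$

Section IV-A rules out nonhybrid designs below this gap, Section IV-B constructs them above it, and Section IV-C gives the two-mode design.

### A. Obstruction Below the Critical Gap

We first show that a continuous family of trajectories must contain a collision. The statement allows a small error in the dynamics, which will let us treat nonstrict CBFs.

**Proposition 1.** Let $m\ge2$, $G<G^*(\bar\nu)$ and $L>0$. There exist a smooth obstacle motion satisfying (3) strictly, a torus of initial states in $\mathscr W_L$, and $\epsilon>0$ with the following property. Every continuous family of trajectories starting from this torus and satisfying

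$$\|\dot p_i-u_ie(\psi_i)\|\le\epsilon,\qquad|\dot\psi_i|\le\bar r_i+\epsilon \tag{7}$$

contains a trajectory that leaves $\mathscr S_0$.

*Proof.* Choose $\nu\in(\|w\|,\bar\nu)$ with $G<G^*(\nu)$, and relabel a maximizing chain as $(0,1,\dots,k+1)$. For $i=1,\dots,k$, put

$$\tau_i=\frac2{\bar r_i}\arccos\Big(-\frac\nu{u_i}\Big),\qquad b_i=\frac{2u_i}{\bar r_i}\sin\frac{\bar r_i\tau_i}2,$$

and let $\tau=\sum_i\tau_i$. Then $\bar r_i\tau_i<2\pi$, $b_i>0$ and $2\rho_i(\nu)=b_i+\nu\tau_i$. Fix $G'$ with $\max\{G,\nu\tau\}<G'<G^*(\nu)$.

*Obstacle motion.* Let

$$p_0(t)=\nu t\,e(0),\qquad p_{k+1}(t)=(\nu t-\Delta(t))\,e(0).$$

Here $\Delta$ is smooth and nonincreasing, with $|\dot\Delta|<\bar\nu-\nu$, $\Delta(0)\ge2^{k+2}L$, and $\Delta=G'$ from some time $t_0$ on. The other obstacles move with velocity $w$ on distant parallel lines. Thus (3) holds strictly.

*Initial states.* For $(\phi_i,\vartheta_i)_{i=1}^k\in\mathbb T^{2k}$, set

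$$p_i(0)=p_{i-1}(0)+2^iL\,e(\phi_i),\qquad\psi_i(0)=\vartheta_i.$$

The points $p_0(0),\dots,p_k(0)$ are at least $2L$ apart and lie within $2^{k+1}L$ of the origin. Give the remaining agents fixed, distant initial states. The resulting torus lies in $\mathscr W_L$.

*Links and chords.* Suppose that no trajectory leaves $\mathscr S_0$. With $t_i=t_{i-1}+\tau_i$, define continuous vector functions on the torus by

$$A_i=p_{i+1}(t_i)-p_i(t_i)\quad(0\le i\le k),\qquad B_i=\int_{t_{i-1}}^{t_i}u_ie(\psi_i)\,dt\quad(1\le i\le k).$$

By (7), $B_i$ is within $\epsilon\tau_i$ of $p_i(t_i)-p_i(t_{i-1})$. Up to these errors, the sum of all the vectors telescopes to $p_{k+1}(t_k)-p_0(t_0)$. Hence

$$\Big\|\sum A_i+\sum B_i\Big\|\le G'-\nu\tau+\epsilon\tau. \tag{8}$$

Safety gives $\|A_i\|\ge d_{i,i+1}$. Moreover, $p_{i+1}(t)-p_i(t)$ never vanishes, so decreasing $t$ to $0$ is a homotopy of its argument. Therefore $\arg A_{i-1}$ is homotopic to $\phi_i$ for $1\le i\le k$. The map $\arg A_k$ is homotopic to a constant, because $p_{k+1}(0)-p_k(0)$ always has a negative first component.

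Let $\hat\psi_i$ be the heading of agent $i$ at the midpoint of $[t_{i-1},t_i]$. For small $\epsilon$ we have $(\bar r_i+\epsilon)\tau_i/2\le\pi$. As in Schur's classical chord estimate,

$$e(\hat\psi_i)^\top B_i\ge u_i\int_{-\tau_i/2}^{\tau_i/2}\cos\big((\bar r_i+\epsilon)s\big)\,ds=b_i-O(\epsilon)>0.$$

Thus $\|B_i\|\ge b_i-O(\epsilon)$. Also, $\arg B_i$ is homotopic to $\hat\psi_i$, and hence to $\vartheta_i$.

*Alignment.* It follows that

$$(\phi_i,\vartheta_i)_{i=1}^k\mapsto\big(\arg A_{i-1}-\arg A_k,\ \arg B_i-\arg A_k\big)_{i=1}^k$$

is homotopic to the identity of $\mathbb T^{2k}$, so it takes the value $0$. At such a point all $2k+1$ vectors have the same direction, and their lengths add. Then (8) yields

$$G'-\nu\tau+\epsilon\tau\ \ge\ \sum d_{i,i+1}+\sum b_i-O(\epsilon)\ =\ G^*(\nu)-\nu\tau-O(\epsilon).$$

The error terms do not depend on the family, so this is false for small $\epsilon$. ∎

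**Theorem 1.** Assume (4). If $m\ge2$ and $G<G^*(\bar\nu)$, then there is no safe continuous controller and no CBF of finite range.

*Proof.* The claim about controllers is immediate from Proposition 1. Suppose that $h$ is a CBF with range $L$. Fix the obstacle motion and $\epsilon$ from Proposition 1, and add an artificial input $\xi$, with $\|\xi\|\le\epsilon$, to the derivative of the agents' state.

At each time and agent state where $h=0$, some pair $(r,\xi)$ gives $\dot h<0$. If the gradient of $h$ with respect to the agents' state is nonzero, take $r$ from Definition 1 and $\xi$ opposite to that gradient. Otherwise, $\dot h$ is a nonzero linear function of $v$ that is nonpositive on $\mathscr V$. It is then negative at the actual $v$, which is interior to $\mathscr V$.

The inequality $\dot h<0$ persists nearby and is convex in $(r,\xi)$. A partition of unity therefore gives a smooth time-varying feedback $(r,\xi)$ that respects the bounds and satisfies $\dot h<0$ on $\{h=0\}$. Its trajectories are complete, depend continuously on the initial state, and satisfy (7). Those starting on the torus remain in $\{h\le0\}$, and hence in $\mathscr S_0$. This contradicts Proposition 1. ∎

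**Remark 1.** The obstacles in the proof move on straight lines and do not react to the agents. Their accelerations and relative speed may be arbitrarily small. Since their motion is fixed, the proof also excludes time-varying $C^1$ barriers of finite range with a regular zero level along that motion. This covers barriers that use measured obstacle velocities and satisfy the CBF inequality strictly.

**Remark 2.** Violating a safety distance is an open condition. For this obstacle motion, a continuous controller therefore fails on a set of initial states of positive measure, although that measure may be very small.

### B. Nonhybrid Barriers Above the Critical Gap

The construction places each agent on a closed orbit and pushes the orbits apart. The first proposition supplies orbits of the radius (5) in the frame moving with $w$.

**Proposition 2.** Let $V_i(\psi)=u_ie(\psi)-w$. For every $\epsilon>0$ there are smooth maps $\omega_i:\mathbb T\to(0,\bar r_i)$ and $\gamma_i:\mathbb T\to\mathbb R^2$ such that

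$$\omega_i\gamma_i'=V_i,\qquad\|\gamma_i\|\le\rho_i(\|w\|)+\epsilon.$$

*Proof.* Drop the index, and put $\lambda=\|w\|/u$ and $\rho=\rho(\|w\|)$. Choose $r_0\in(0,\bar r)$ and a small $\eta>0$ with $\cos\eta>\lambda$. Let $\beta\ge0$ be smooth, even and supported in $[-\eta,\eta]$, with

$$\int\beta(\psi)(\cos\psi-\lambda)\,d\psi=2\pi\lambda.$$

For $\omega=r_0/(1+\beta)$, the function $V/\omega$ has zero mean, so it has a periodic primitive $\gamma$. Choose the constant of integration so that, for $|\phi|\le\pi-\eta$,

$$\gamma(\pi+\phi)=\frac u{r_0}\Gamma(\phi),\qquad\Gamma(\phi)=\begin{bmatrix}-\sin\phi-\lambda\phi\\ \cos\phi+\lambda\end{bmatrix}.$$

The derivative of $\|\Gamma\|^2$ is $2\lambda\phi(\cos\phi+\lambda)$. Hence $\|\Gamma\|$ attains its maximum on $[-\pi,\pi]$ at $|\phi|=\arccos(-\lambda)$, where it equals $\bar r\rho/u$. This part of $\gamma$ thus lies in the disk of radius $\bar r\rho/r_0$.

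The remaining arc, $|\psi|\le\eta$, is a graph over the horizontal segment joining its endpoints, with slope at most $\sin\eta/(\cos\eta-\lambda)$. The segment lies in the disk, so the arc lies within $O(\eta)$ of it. Take $\eta$ small and $r_0$ close to $\bar r$. ∎

We next need a potential for the orbit centers. Given $\epsilon>0$ and lengths $\ell_{ab}>0$, let $\chi$ be smooth, with $\chi=2$ on $(-\infty,0]$, $\chi'<0$ on $(0,\epsilon)$, and $\chi=0$ on $[\epsilon,\infty)$. For $y\in\mathbb R^{2(n+m)}$, define

$$H(y)=\sum_{\{a,b\}\in\mathscr P}\chi\big(\|y_a-y_b\|-\ell_{ab}\big)-1,\qquad g_a=\nabla_{y_a}H. \tag{9}$$

The function $H$ is smooth, has bounded derivatives, and is invariant under common translations. If $H(y)<1$, then $\|y_a-y_b\|>\ell_{ab}$ for every pair in $\mathscr P$.

**Proposition 3.** There is $c_0>0$ with the following property. If $|H(y)|\le1/2$ and every chain satisfies

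$$\|y_{a_0}-y_{a_{k+1}}\|\ge\sum_{l=0}^k(\ell_{a_la_{l+1}}+\epsilon), \tag{10}$$

then $\sum_i\|g_i\|\ge\max\{c_0,\sum_j\|g_j\|\}$, where $i$ ranges over agents and $j$ over obstacles.

*Proof.* Join $\{a,b\}\in\mathscr P$ by an edge if $\|y_a-y_b\|<\ell_{ab}+\epsilon$. Other pairs contribute nothing to $H$ or its gradient. By (10), each connected component contains at most one obstacle, since a shortest path between distinct obstacles would be a chain. The vectors $g_a$ sum to zero over each component, which gives $\sum_j\|g_j\|\le\sum_i\|g_i\|$.

Since $|H|\le1/2$, some term of (9) lies in $[1/(2|\mathscr P|),3/2]$. For that term $\chi'\le-c_1$, with $c_1>0$ independent of $y$. In its component, let $z$ be the position of the obstacle, or of any member if there is no obstacle. Dilating the component about $z$ gives

$$\sum_{i\text{ in the component}}g_i^\top(y_i-z)=\sum_{\text{its edges}}\chi'\,\|y_a-y_b\|\le-c_1\min\ell_{ab}.$$

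The bound $\|y_i-z\|\le n(\max\ell_{ab}+\epsilon)$ now yields $c_0$. ∎

**Theorem 2.** A strict CBF of finite range exists in each of the following cases:

(a) $m\ge2$, $\|w\|<u_{\min}$, $G>G^*(\|w\|)$, and $\sigma$ is sufficiently small;

(b) (4) holds, and either $m=1$ or $G$ is sufficiently large.

*Proof.* In both cases we add a periodic corrector to $H$, as is customary for strict Lyapunov functions [19].

(a) Choose $\epsilon>0$ with $3(n+1)\epsilon\le G-G^*(\|w\|)$, and apply Proposition 2. Write $\rho_i=\rho_i(\|w\|)$ for agents and $\rho_j=0$ for obstacles. In (9), take

$$\ell_{ab}=d_{ab}+\rho_a+\rho_b+2\epsilon,\qquad y_i=p_i-\gamma_i(\psi_i),\qquad y_j=p_j.$$

Then (10) holds on $\mathscr Y$, and $H<1$ implies $x\in\mathscr S_0$.

Let $M_i$ be the mean of $V_iV_i^\top$ over $\mathbb T$ with weight $1/\omega_i$. It is positive definite because the vectors $V_i(\psi)$ span the plane. By the choice of $M_i$, there is a periodic matrix function $P_i$ with $\omega_iP_i'=V_iV_i^\top-M_i$. Define

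$$h=H(y)+\kappa\sum_ig_i^\top P_i(\psi_i)g_i,\qquad r_i=\omega_i(\psi_i)\big(1+\kappa V_i^\top g_i\big). \tag{11}$$

For small $\kappa>0$, these inputs are admissible and $|h-H|\le1/4$. They give

$$\dot y_i-w=V_i-\gamma_i'r_i=-\kappa V_iV_i^\top g_i.$$

Translation invariance then yields $\dot H=-\kappa\sum_i(V_i^\top g_i)^2+O(\sigma)$ and $\dot g_i=O(\kappa+\sigma)$. Also, $\dot P_i=V_iV_i^\top-M_i+O(\kappa)$. Consequently, uniformly in $x$ and $v$,

$$\dot h=-\kappa\sum_ig_i^\top M_ig_i+O(\kappa^2+\sigma). \tag{12}$$

Where $|h|\le1/4$ in $\mathscr Y$, Proposition 3 bounds the sum in (12) away from zero. Choosing first $\kappa$ and then $\sigma$ small verifies Definition 2 with $\mu=1/4$. Finally, $h\le0$ implies $x\in\mathscr S_0$, and $h=-1$ on $\mathscr W_L$ for

$$L=\max_{\mathscr P}(d_{ab}+2\rho_a+2\rho_b)+5\epsilon.$$

(b) In (9), take $\ell_{ab}=\epsilon=1$ and $y=p/\Lambda$, with a large scale $\Lambda$. Condition (10) is vacuous if $m=1$ and holds if $G\ge2(n+1)\Lambda$. Let $\bar g$ bound all $\|g_i\|$.

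For $g\in\mathbb R^2$, let $\bar e(g)$ be the mean of $e(\psi)$ with weight $\exp(-Kg^\top e(\psi))$. As $K\to\infty$, we have $g^\top\bar e(g)\to-\|g\|$ uniformly on $\|g\|\le\bar g$. Indeed, both sides are small near $g=0$, and elsewhere the weight concentrates at $e(\psi)=-g/\|g\|$. Fix $K$ so that always

$$\sum_iu_i\big(g_i^\top\bar e(g_i)+\|g_i\|\big)\le\tfrac12(u_{\min}-\bar\nu)c_0.$$

Set $\omega_i(g,\psi)=\bar r_i\exp\big(K(g^\top e(\psi)-\bar g)\big)$. By the definition of $\bar e$, there is a smooth $\Phi_i(g,\psi)$, periodic in $\psi$, such that

$$\omega_i\,\partial_\psi\Phi_i=u_ig^\top\big(\bar e(g)-e(\psi)\big),\qquad\Phi_i(g,0)=0.$$

Take $h=H(y)+\Lambda^{-1}\sum_i\Phi_i(g_i,\psi_i)$ and the admissible inputs $r_i=\omega_i(g_i,\psi_i)$. For large $\Lambda$, $|h-H|\le1/4$. Where $|h|\le1/4$ in $\mathscr Y$, Proposition 3 gives

$$\Lambda\dot h=\sum_iu_ig_i^\top\bar e(g_i)+\sum_jg_j^\top\dot p_j+O(\Lambda^{-1})\le-\tfrac12(u_{\min}-\bar\nu)c_0+O(\Lambda^{-1}).$$

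For large $\Lambda\ge\max d_{ab}$, the function $h$ is therefore a strict CBF with range $2\Lambda$. ∎

Since $G^*$ is strictly increasing, Theorems 1 and 2(a) give an exact criterion.

**Corollary 1.** Let $m\ge2$ and $\|w\|<u_{\min}$. A CBF of finite range exists for some $\sigma>0$ if and only if $G>G^*(\|w\|)$.

**Remark 3.** If $\sigma=0$, the feedback $r_i=\omega_i(\psi_i)$ of Proposition 2 is safe for every $G$. The need for switching thus appears with the relative motion of the obstacles, and the critical gap does not shrink to zero as that motion slows.

**Remark 4.** In [1], the nominal controller varies the speed within $[u_{i\min},u_{i\max}]$, where $u_{i\min}>0$. For $w=0$, Theorem 2(a) extends to this case. Construct (11) for the speeds $u_{i\max}$ and multiply $r_i$ by $u_i(t)/u_{i\max}$. The $i$th term of the sum in (12) is multiplied by the same factor, which is bounded away from zero. Conversely, Theorem 1 applies whenever the nominal controller holds the maximal speeds.

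### C. A Two-Mode Barrier for Every Gap

We now make no use of the gap. The first step is an evasion result for agents that can move in any direction. Its proof follows the idea of nested detours in [16].

**Proposition 4.** For each $s>\bar\nu$ there are $L_0>0$ and a closed set $\mathscr K\subset\mathbb R^{2(n+m)}$ with the following properties.

(i) The set $\mathscr K$ contains every configuration whose pairs in $\mathscr P$ are all at least $L_0$ apart. On $\mathscr K$, these pairs are at least $4$ apart.

(ii) For $y\in\mathscr K$, $t>0$ and $\|v_j\|\le\bar\nu$, there is $y'\in\mathscr K$ with $y_j'=y_j+tv_j$ for all obstacles and $\|y_i'-y_i\|\le st$ for all agents.

*Proof.* First consider a leader $\xi$ and a threat $\zeta$, with speeds at most $s_0$ and initial distance at least $R$. For $s_1>s_0$, we construct a causal follower $z$, with $z(0)=\xi(0)$ and speed at most $s_1$, such that

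$$\|z-\zeta\|\ge R,\qquad\|z-\xi\|\le C(s_0,s_1)R. \tag{13}$$

Put $\tau=2\pi R/(s_1-s_0)$, and divide time into rounds of length $T=2s_1\tau/(s_1-s_0)$. At the start of a round, let $\hat e$ be the unit vector from $z$ toward $\xi$, or $e(0)$ if they coincide. Until the round ends, proceed as follows.

1. Move with velocity $s_1\hat e$ until $\|z-\zeta\|=R$.
2. Move $z-\zeta$ counterclockwise on that circle, at speed $s_1-s_0$, until it equals $R\hat e$.
3. Resume the velocity $s_1\hat e$.

In the third phase $\hat e^\top(z-\zeta)$ increases from $R$, so the first inequality in (13) holds throughout. The second phase lasts at most $\tau$. The displacement over a round therefore differs from $s_1T\hat e$ by at most $2s_1\tau=(s_1-s_0)T$.

If $\|z-\xi\|\ge s_1T$ at the start of a round, it follows that this distance is no larger at the end. Within any round it grows by at most $2s_1T$. It thus never exceeds $5s_1T$, which proves (13).

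Now number the pairs in $\mathscr P$ from $1$ to $N$. Choose $\bar\nu=s_0<\dots<s_N=s$, put $C_l=C(s_{l-1},s_l)$, and define backward

$$R_l=4+\sum_{l'>l}C_{l'}R_{l'},\qquad L_0=R_1.$$

Take an $L_0$-separated initial configuration and obstacle paths of speed at most $\bar\nu$. Begin with all agents at rest. At stage $l$, choose an agent in pair $l$ and replace its path by the follower with radius $R_l$ and speed bound $s_l$. The leader is that agent's current path, and the threat is the current path of the other member of the pair.

After stage $l$, all speeds are at most $s_l$ and pair $l$ stays at least $R_l$ apart. Each later stage $l'$ displaces one path by at most $C_{l'}R_{l'}$. The final paths therefore keep all pairs at least $4$ apart, and they depend causally on the obstacles.

Let $\mathscr K$ be the closure of the set of all configurations reached in this way. Then (i) holds. For a reached configuration, (ii) follows by continuing the obstacle paths with the velocities $v_j$. It extends to the closure by compactness. ∎

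The next theorem converts $\mathscr K$ into an SCBF. One mode is certified by all agents moving straight. The other is certified by all agents turning at incommensurate constant rates, which eventually brings their headings close to any desired values.

**Theorem 3.** Assume (4). For all $n,m\ge1$, all $G\ge0$ and all positive heading-rate bounds, there is a strict SCBF of finite range with two modes $q=\pm1$.

*Proof.* **Step 1: Descent headings.** Fix $s\in(\bar\nu,u_{\min})$, take $\mathscr K$ from Proposition 4, and let $D$ be the distance to $\mathscr K$. Let $\mathscr Z$ be the closed set of triples $(z,\hat z,\theta)$ in which $\hat z$ is a nearest point of $\mathscr K$ to $z$ and $\theta\in\mathbb T^n$ satisfies

$$g_i^\top e(\theta_i)=-\|g_i\|\quad\text{for all agents},\qquad\text{where } g=z-\hat z.$$

Every $y'\in\mathscr K$ satisfies $2g^\top(y'-\hat z)\le\|y'-\hat z\|^2$. Apply Proposition 4(ii) at $\hat z$, with $v_j$ of length $\bar\nu$ along $g_j$, and let $t\to0$. This gives

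$$\bar\nu\sum_j\|g_j\|\le s\sum_i\|g_i\|.$$

In particular, $\|g\|\le(1+s/\bar\nu)\sum_i\|g_i\|$. At $\psi=\theta$ we also obtain $g^\top\dot p\le-(u_{\min}-s)\sum_i\|g_i\|$. Hence there are $c>0$ and $\eta\in(0,1)$ such that, for all triples and all obstacle velocities,

$$g^\top\dot p\le-c\|g\|\qquad\text{if }|\psi-\theta|_\infty\le2\eta. \tag{14}$$

Let $\bar v$ bound $\|\dot p\|$.

**Step 2: Two functions on the heading torus.** Choose $\omega\in\mathscr R$ with rationally independent components. Normalize $\prod_i(1+\cos\vartheta_i)^N$ to have mean one. As $N\to\infty$, it tends to zero uniformly on $|\vartheta|_\infty\ge\eta$. Subtracting one and rescaling gives a trigonometric polynomial $f$ with zero mean and $f\le-(5\bar v+c)$ on that set.

By rational independence, the equation $\omega^\top\nabla E_1=f$ can be solved term by term. Put $E_{-1}=E_1+\beta$, where $\beta$ is smooth, equals $-1$ on $|\vartheta|_\infty\le\eta$, and equals $1$ on $|\vartheta|_\infty\ge2\eta$. Then

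$$\begin{aligned}E_{-1}(\vartheta)<E_1(\vartheta)+1&\ \Longrightarrow\ |\vartheta|_\infty<2\eta,\\ E_1(\vartheta)<E_{-1}(\vartheta)+1&\ \Longrightarrow\ \omega^\top\nabla E_1(\vartheta)\le-(5\bar v+c).\end{aligned} \tag{15}$$

Let $\bar E$ bound $|E_{\pm1}|$.

**Step 3: Lipschitz barriers.** For a large scale $\Lambda$, set $y=p/\Lambda$ and

$$\tilde h_q(x)=\min_{(z,\hat z,\theta)\in\mathscr Z}\Big[\|y-\hat z\|^2+\|y-z\|^2+\Lambda^{-1}E_q(\psi-\theta)\Big]-1. \tag{16}$$

The minimum is attained by coercivity. Using $\|y-\hat z\|\ge D(y)$ and comparing with $z=y$, we obtain

$$|\tilde h_q-D(y)^2+1|\le\bar E/\Lambda,\qquad\|y-z\|^2\le2\bar E/\Lambda\ \text{ at any minimizer}. \tag{17}$$

Thus $\tilde h_q$ is locally Lipschitz. Where it is differentiable, its gradient equals that of the bracket at a minimizer, so

$$\Lambda\dot{\tilde h}_q=\big(2g+4(y-z)\big)^\top\dot p+\nabla E_q(\psi-\theta)^\top r. \tag{18}$$

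This gradient is bounded on $\{\tilde h_q\le1\}$, and hence $\min\{\tilde h_q,1\}$ is globally Lipschitz.

Consider the open set

$$\mathscr U_q=\{|\tilde h_q|<\tfrac12,\ \tilde h_q<\tilde h_{-q}+\Lambda^{-1}\}.$$

On $\mathscr U_q$, (17) gives $1/2\le\|g\|\le2$ for large $\Lambda$. Inserting a minimizer for mode $q$ into (16) for mode $-q$ shows that $E_q<E_{-q}+1$ at $\psi-\theta$. Use $r=0$ in mode $-1$ and $r=\omega$ in mode $1$. For large $\Lambda$, (14), (15), (17) and (18) then give, for all obstacle velocities,

$$\dot{\tilde h}_q\le-\frac c{2\Lambda}\qquad\text{almost everywhere on }\mathscr U_q. \tag{19}$$

**Step 4: Smoothing.** Fix such a $\Lambda\ge\max\{2,\,4\bar E,\,\max d_{ab}\}$, and put $\mu=1/(2\Lambda)$. Let $h_q$ be the convolution of $\min\{\tilde h_q,1\}$ with a nonnegative mollifier of radius $\epsilon$. It is smooth, has a bounded gradient, and differs from that function by $O(\epsilon)$.

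Suppose that $|h_q(x)|\le\mu$ and $h_q(x)\le h_{-q}(x)+\mu$. For small $\epsilon$, uniformly in $x$, the $\epsilon$-ball about $x$ lies in $\mathscr U_q$. For fixed $r$ and $v$, the vector field is globally Lipschitz. Averaging (19) therefore gives $\dot h_q(x)\le-c/(2\Lambda)+O(\epsilon)$, which verifies Definition 2.

On $\mathscr W_{\Lambda L_0}$ we have $D(y)=0$, so $h_q\le-\mu$ by (17). If $h_q\le0$, then (17) gives $D(y)\le3/2$. By Proposition 4(i), all pairs in $\mathscr P$ then satisfy $\|y_a-y_b\|\ge1$, so $x\in\mathscr S_0$. The SCBF thus has finite range. ∎

**Corollary 2.** Under (4), the least number of modes of a strict SCBF of finite range is at most two. It equals one if $m=1$, and it equals two if $m\ge2$ and $G<G^*(\bar\nu)$.

**Remark 5.** With Theorem 3, the program (1) has one safety constraint and one binary variable for the entire fleet. It remains feasible along every trajectory that starts in the safe set, and it leaves admissible nominal inputs unchanged at well-separated states. The theorem is an existence result, however. The range produced by the proof grows at least exponentially with the number of pairs.

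## V. Numerical Example

We evaluate (5) and (6) for the data of the first simulation in [1]. The heading rates are bounded by $0.5$ rad/s, the agents must stay $10$ m apart, and the two obstacles have safety distances of $15$ m and $12$ m. At the top speed of $0.8$ m/s, the holding radii are $\rho(0)=1.6$ m and $\rho(0.4\text{ m/s})\approx3.06$ m. In meters, $G^*=17+n(10+2\rho)$.

| Number of agents | $G^*(0)$ | $G^*(0.4\text{ m/s})$ |
|---|---|---|
| 1 | 30.2 m | 33.1 m |
| 3 | 56.6 m | 65.4 m |
| 5 | 83.0 m | 97.6 m |

One agent can pass between these obstacles when they are $27$ m apart. Nevertheless, the five-agent fleet has no CBF of finite range if the obstacles can drift to within $83$ m of each other. With any larger gap, it has a smooth one for sufficiently slow obstacles.

## VI. Conclusions and Future Work

For constant-speed unicycles among slower obstacles, switching is unavoidable when two obstacles can come too close for the fleet's holding disks to fit between them in a row. This threshold is exact when the obstacle velocities are sufficiently close to a common drift. A single slower obstacle never forces switching, and one bit suffices for any number of them.

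Two questions remain open. For a fixed velocity spread that is not small, we have shown only that the threshold is finite and at least $G^*(\bar\nu)$. It would also be useful to find a two-mode barrier with a practical range, and to study the progress of the nominal task under it.
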